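# Exponential Lower Bounds for Tempered Redistricting Simulation under Strict Compactness Constraints on Lattice Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated maps are a common benchmark for judging whether an enacted redistricting plan is unusual. Fifield, Higgins, Imai, and Tarr proposed to generate them with Swendsen-Wang moves, using simulated or parallel tempering to cope with constraints, and left open whether this strategy scales. We prove a lower bound for fine square-lattice maps of a convex state with a fixed number of districts. The score is Fryer-Holden compactness plus a sufficiently large fixed multiple of population imbalance, and the target constraints are strict. For an $L^1$-open dense set of population densities, tempering needs $\exp(\Omega(m))$ updates from a worst-case start, where $m$ is the number of precincts. Exhaustive enumeration has an exponent of the same order. The bound holds for every temperature ladder and any number of simultaneous swaps, provided that the updates preserve their targets and the edge probability is bounded away from one. It persists when perfect samples are supplied at the hottest temperature. Moreover, once the number of districts is large enough, any continuous positive density can be made hard by changing every precinct's population by less than a prescribed percentage.

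**Keywords:** gerrymandering, mixing time, parallel tempering, power diagrams, simulated tempering, Swendsen-Wang algorithm

## 1 Introduction

The placement of district boundaries can decide who wins an election. Analysts therefore compare an enacted plan with a sample of alternatives that obey the same rules. Such a comparison is only as reliable as the sampler behind it.

Fifield *et al.* (2017) gave this sampling problem an explicit target distribution. Their Markov chain moves small clusters of precincts between contiguous districts. Population equality and the compactness measure of Fryer and Holden (2011) enter through a Gibbs distribution. Since strong constraints slow the chain, they add simulated and parallel tempering (Geyer, 1991; Marinari and Parisi, 1992). They close by asking whether tempering can handle larger states with more districts.

Existing lower bounds, however, say little about this question. They concern a single distribution on a graph with built-in bottlenecks (e.g., Najt *et al.*, 2019; Frieze and Pegden, 2023). They leave room for the hope that, on an ordinary map, a good sampler for unconstrained plans and a fine enough ladder of temperatures together yield a good sampler for compact plans.

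In Section 2, we show that this hope fails in the sense of worst-case mixing time. The map is the full square lattice inside any convex region, the number of districts is fixed, and the compactness and population constraints are sufficiently strict. For an $L^1$-open dense set of population densities, every tempering scheme in a broad class of exact cluster algorithms takes exponential time. With sufficiently many districts, such densities occur within any prescribed uniform distance of any continuous positive density.

The cause is a near tie between two ways of dividing the state. One is slightly more compact, while the other can be realized by exponentially more plans once the boundaries are allowed to roughen. Tempering prefers the second until a barrier separates it from the first. The main geometric work is to show that such ties lie close to every state.

In Section 3, we give examples with nearly equal precinct populations. In one of them, the sampler and its target disagree about the election result. Section 4 concludes, and the Supplementary Appendix contains the proofs.

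## 2 The Lower Bound

We first specify the maps and the algorithms. We then state the theorem, reduce it to three propositions, and relate it to earlier work.

### 2.1 Redistricting on a Lattice Map

The state is a compact convex set $D\subset\mathbb R^2$ with nonempty interior and diameter at most one. The adjacency graph $G_L$ is a connected induced subgraph of the lattice $L^{-1}\mathbb Z^2$ with nodes $x_1,\dots,x_m\in D$. For large $L$, it contains all lattice points of any given compact subset of the interior of $D$. Thus $m\sim\operatorname{area}(D)L^2$.

Precinct populations $p_i>0$ sum to one. They *discretize* a probability density $w$ on $D$ if the function equal to $L^2p_i$ on the lattice square centered at $x_i$ tends to $w$ in $L^1$. We call $w$ *regular* if it is continuous and strictly positive. In that case $p_i\propto w(x_i)$ is a discretization.

A *plan* $\mathbf v$ assigns labels $\mathbf v(i)\in\{1,\dots,n\}$ so that each district $V_k$ is nonempty and connected. Let $W_k$ be the population of $V_k$, and define

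$$
R(\mathbf v)=n\sum_{k=1}^n\ \sum_{i<j\in V_k}p_ip_j|x_i-x_j|^2,\qquad
P(\mathbf v)=\sum_{k=1}^n|nW_k-1|,\qquad
\Phi_a=R+aP .
$$

Up to normalization, $R$ and $P$ are the two energies in Section 2.3 of Fifield *et al.* (2017). A plan is *$\delta$-admissible* if $P\le\delta$ and its value of $R$ is at most $1+\delta$ times the minimum over plans with $P\le\delta$.

### 2.2 The Class of Tempering Algorithms

Fix $0<\varepsilon\le1/2$ throughout.

**Definition 1 (Tempering scheme).** *A scheme has any finite number of levels. Level $\ell$ has a distribution $\pi_\ell\propto f_\ell(\Phi_{a_\ell})$ on plans, where $f_\ell$ is positive and nonincreasing and $2\le a_\ell\le1/\varepsilon$. A simulated scheme holds one level and one plan, with joint law $\Pi(\ell,\mathbf v)=\omega_\ell\pi_\ell(\mathbf v)$ for arbitrary level probabilities $\omega_\ell>0$. A parallel scheme holds one plan per level, with $\Pi=\prod_\ell\pi_\ell$. Two kinds of moves are applied, in an order that does not depend on the state.*

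- ***Update at level $\ell$:*** *Turn on each within-district edge independently with probability $q_\ell\le1-\varepsilon$. By any rule, choose a possibly empty family of pairwise non-adjacent components of the turned-on edges, and relabel them. The resulting kernel must preserve $\pi_\ell$. If $f_\ell$ is constant, the update may instead be an independent uniform draw.*
- ***Temperature move:*** *Apply any kernel that preserves $\Pi$ and changes only the levels at which the current plans are held.*

This covers Algorithms 2 and 3 of Fifield *et al.* (2017) for the score $\Phi_a$, when their acceptance ratios are exact. There, $f_\ell(z)=\exp(-\beta_\ell z)$. All tuning choices may depend on the map.

### 2.3 The Main Theorem

**Definition 2 (Hard density).** *A density is hard for $n$ districts if there are $\delta,b,\beta_*>0$ with the following property. For every discretization and all large $L$, there is a set $\mathcal C$ of plans such that:*

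1. *$\mathcal C$ contains every $\delta$-admissible plan. It has probability at least $1-\exp(-m)$ under the Gibbs weights $\exp(-\beta\Phi_a)$ whenever $\beta\ge\beta_*m$ and $2\le a\le1/\varepsilon$. Its uniform probability is at most $\exp(-bm)$.*
2. *Every tempering scheme, started from $\Pi$ conditioned on holding no plan in $\mathcal C$, produces a plan in $\mathcal C$ within $T$ updates with probability at most $T\exp(-bm)$.*

**Theorem 1.** *For each $n\ge2$ there is an $L^1$-open set $\mathcal H_n$ of densities that are hard for $n$ districts, such that:*

*(a) $\mathcal H_n$ is $L^1$-dense among all densities on $D$.*

*(b) For every regular $w_0$ and every $\eta>0$, there is an $n_0$ such that, for all $n\ge n_0$, the set $\mathcal H_n$ contains a regular $w$ with $\sup|w-w_0|<\eta$.*

We make four comments. First, on a hard density, a parallel scheme with a Gibbs level $\beta\ge\beta_*m$ has mixing time $\exp(\Omega(m))$. The scaling $\beta\propto m$ is the natural one, because the score is bounded and the number of plans is exponential in $m$. For comparison, listing all $n^m$ labelings takes time $\exp(O(m))$.

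Second, reweighting cannot repair the output. For exponentially long, no level produces even one admissible plan. The output also shows no drift: the proof shows that its law stays within $T\exp(-bm)$ of the initial law in total variation.

Third, simulated tempering also fails from a hot start. If it begins with a uniform plan at a uniform level of probability $\omega$, the bound becomes $(1+T/\omega)\exp(-bm)$.

Finally, $n$ is fixed while $m\to\infty$. The constants depend on the density and are not explicit. Part (a) is a topological statement, and the competing divisions of the state that it produces may be close to each other. In the example of Section 3.1 they are far apart.

### 2.4 Ties between Optimal Partitions

For centers $c=(c_1,\dots,c_n)\in D^n$, let

$$
F_w(c)=\min\Big\{\sum_k\int|x-c_k|^2w_k\,dx:\ w=\sum_kw_k,\ w_k\ge0,\ \int w_k=\tfrac1n\Big\}.
$$

Write $E(w)=\min_cF_w(c)$, and let $K(w)$ be the set of minimizers. For distinct centers, the best decomposition is a partition into convex cells $D_1,\dots,D_n$, called a power diagram. For regular $w$, put $\Gamma_{jk}=D_j\cap D_k$ and

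$$
J(c,w)=\sum_{j<k}\frac1{2|c_j-c_k|}\int_{\Gamma_{jk}}\frac{ds}{w}. \tag{1}
$$

This quantity is large when the boundaries are long and run through thinly populated areas. It governs the number of plans near an optimal partition (Lemma 5).

We say that $w$ has a *tie* if $K(w)$ contains two tuples that are not relabelings of each other. For regular $w$, the tie is *uneven* if $K(w)$ is the disjoint union of nonempty compact sets $K_A$ and $K_B$, each closed under relabeling, with

$$
\max_{c\in K_A}J(c,w)<\max_{c\in K_B}J(c,w).
$$

**Proposition 1.** *Suppose that a regular $w$ has an uneven tie, and let $r>0$ be sufficiently small. There is a $\gamma_0>0$ such that a density $w'$ is hard whenever $\|w'-w\|_1<\gamma_0$ and $K(w')$ lies in the open $r/2$-neighborhood of $K_A$. These densities form an $L^1$-open set, and $w$ is a uniform limit of regular members of it.*

**Proposition 2.** *Every regular density with a tie is a uniform limit of regular densities with an uneven tie.*

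**Proposition 3.** *Let $w_0$ be regular and $\eta>0$.*

*(a) For every $n\ge2$, some regular $w$ with $\|w-w_0\|_1<\eta$ has a tie.*

*(b) For every sufficiently large $n$, some regular $w$ with $\sup|w-w_0|<\eta$ has a tie.*

Let $\mathcal H_n$ be the union of the open sets in Proposition 1. Since regular densities are $L^1$-dense, the three propositions prove Theorem 1.

### 2.5 Comparison with Existing Results

Najt *et al.* (2019) proved that uniform sampling of connected partitions of planar graphs is intractable unless NP = RP. They also built triangulations on which the single-precinct flip chain is exponentially slow. Frieze and Pegden (2023) obtained slow mixing on a union of two narrow grids, and Charikar *et al.* (2022) did so for the recombination chain on another grid subgraph. Gold (2026) found starting plans on full grids from which one recombination step takes superpolynomial expected time. None of these results treats tempering. Our graph has no narrow passages, and our bound persists when unconstrained sampling is free.

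That a first-order phase transition can defeat every temperature schedule was shown by Bhatnagar and Randall (2004) for the mean-field Potts model. Woodard *et al.* (2009) generalized their argument and noted that the failure can escape diagnostics. Our last step is a bottleneck argument of this kind. What is new is that the bottleneck occurs for contiguous plans, on an open dense set of inputs, and for arbitrarily many simultaneous cluster swaps. Selection among tied ground states by entropy is the "order by disorder" of Villain *et al.* (1980).

The connection between compactness and power diagrams comes from Aurenhammer *et al.* (1998) and Fryer and Holden (2011). Donnay and Kahle (2023) bounded the number of plans on a grid. The striped pattern in Lemma 4 is a form of a construction that they credit to Tucker-Foltz. Le Gouic and Paris (2018) studied the stability of $k$-means by pushing points away from their centers, and we use related displacements to create ties.

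## 3 Examples

We now apply the propositions to states whose precincts have almost the same population.

### 3.1 A Square with Two Districts

Let $D=[-1,1]^2$, with coordinates $(x,y)$. Rescaling to unit diameter multiplies $F$ and $J$ by constants, so we omit it. For small $\eta>0$, take

$$
w=\tfrac14(1+\eta\cos2\pi x).
$$

By central symmetry, every bisecting line passes through the origin. The bisection with normal direction $\theta$ has centroids $\pm M_\theta$ and cost $\int(x^2+y^2)w-|M_\theta|^2$. The optimal directions are therefore the maximizers of

$$
\mu(\theta)=\int|x\cos\theta+y\sin\theta|\,w .
$$

When $\eta=0$, we have $\mu(\theta)=\frac13\cos\theta+\frac1{6\cos\theta}$ on $[0,\pi/4]$. Its only maxima are the axis directions, and they are nondegenerate (see also Gu *et al.*, 2026, Proposition 2.13).

In general, $\mu''+\mu$ is twice the integral of $(x^2+y^2)w$ along the bisecting line. Hence the perturbation changes $\mu$ by $O(\eta)$ in $C^2$. Reflection symmetry keeps the axes critical, and direct integration gives $\mu(0)=\mu(\pi/2)=1/2$. For small $\eta$, the optimal partitions are thus exactly the vertical and horizontal cuts. Equation (1) gives

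$$
J_{\rm vertical}=\frac4{1+\eta}<\frac4{\sqrt{1-\eta^2}}=J_{\rm horizontal}.
$$

Now put $w'=w+\sigma(|x|-\frac12)$. This raises $\mu(0)$ by $\sigma/3$ and leaves $\mu(\pi/2)$ unchanged. By Proposition 1, $w'$ is hard for all small $\sigma>0$.

Suppose that a party's local vote share is $0.55+0.3x$. Admissible plans have centroids near $(\pm\frac12,0)$, so the party wins one seat. A sufficiently cold level of a parallel scheme, started as in Definition 2, instead reports centroids near $(0,\pm\frac12)$ for exponentially long (see the end of Section A.3). In those plans the party wins both seats.

### 3.2 More Districts

For the uniform density on a square, the absence of a tie would force the optimal centers to be invariant under a quarter turn. This requires $n\equiv0$ or $1\pmod4$. On a disc, no set of $n\ge2$ centers is invariant under all rotations.

By Propositions 1 and 2, hard densities therefore lie arbitrarily close to uniform, in the supremum norm, on the square for $n\equiv2,3\pmod4$ and on the disc for every $n\ge2$. The first case includes $n=2$, $3$, and $19$, the district counts studied by Fifield *et al.* (2017). Theorem 1(b) removes the need for symmetry when $n$ is large.

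## 4 Concluding Remarks

Tempering works when warm distributions point toward the plans that matter at the target. Under a strict Fryer-Holden constraint, they can point elsewhere, because the number of nearly optimal plans depends on the boundary integral (1) as well as on the score. Within the class of Definition 1, no choice of ladder or swap rule removes this obstacle.

Our results do not cover perimeter-based scores, status quo penalties, approximate acceptance ratios, or ladders that drop the population weight below 2. They also leave open whether a randomly perturbed density is hard with high probability as the number of districts grows.

## References

Aurenhammer, F., Hoffmann, F., and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20**, 61–76.

Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering on the Potts model. *Proceedings of SODA*, 478–487.

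Charikar, M., Liu, P., Liu, T., and Vuong, T.-D. (2022). On the complexity of sampling redistricting plans. arXiv:2206.04883.

Donnay, C. and Kahle, M. (2023). Asymptotics of redistricting the $n\times n$ grid. arXiv:2311.13550.

Fifield, B., Higgins, M., Imai, K., and Tarr, A. (2017). A new automated redistricting simulator using Markov chain Monte Carlo. Manuscript of March 15.

Frieze, A. and Pegden, W. (2023). Subexponential mixing for partition chains on grid-like graphs. *Proceedings of SODA*, 3317–3329.

Fryer, R. and Holden, R. (2011). Measuring the compactness of political districting plans. *Journal of Law and Economics* **54**, 493–535.

Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. Interface Foundation of North America.

Gold, M. (2026). Adversarial configurations for the ReCom transition function. arXiv:2606.01333.

Gu, R., Guo, G., and Zhang, K. S. (2026). Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration. arXiv:2609.03405.

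Le Gouic, T. and Paris, Q. (2018). A notion of stability for $k$-means clustering. arXiv:1801.09419.

Marinari, E. and Parisi, G. (1992). Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters* **19**, 451–458.

Najt, E., DeFord, D., and Solomon, J. (2019). Complexity and geometry of sampling connected graph partitions. arXiv:1908.08881.

Villain, J., Bidaux, R., Carton, J.-P., and Conte, R. (1980). Order as an effect of disorder. *Journal de Physique* **41**, 1263–1272.

Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability* **14**, 780–804.

## A Supplementary Appendix

After some preliminaries, we count nearly optimal plans and use the count to prove Proposition 1. Propositions 2 and 3 concern only the continuum problem and are proved last.

### A.1 Definitions and Lemmas

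For $\lambda\in\mathbb R^n$ with $\sum_k\lambda_k=0$, put $\phi_k(x)=|x-c_k|^2-\lambda_k$. Kantorovich duality (see Aurenhammer *et al.*, 1998) states that

$$
F_w(c)=\max_\lambda\int\min_k\phi_k\;w\,dx, \tag{2}
$$

and that, for a maximizing $\lambda$, each part $w_k$ of an optimal decomposition is supported on $D_k=\{x\in D:\phi_k=\min_j\phi_j\}$. From now on, $\lambda$ denotes a maximizer.

**Lemma 1.**

*(i) We have $|\lambda_k|\le1$. The function $F_w(c)$ is jointly continuous, with weak convergence in $w$. Hence $E$ is continuous and $K$ is upper semicontinuous.*

*(ii) If $c\in K(w)$, the centers are distinct and are the centroids of their cells.*

*(iii) If $w$ is regular and the centers are distinct, then $\lambda$ is unique, and no three of the $\phi_k$ agree along a line. Both $\lambda$ and the length measures on the segments $\Gamma_{jk}$ are continuous at $(c,w)$.*

**Proof.** (i) Every cell is nonempty, so $|\lambda_j-\lambda_k|\le1$. The integrands $\min_k\phi_k$ in (2) are therefore uniformly bounded and uniformly Lipschitz, which gives continuity.

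(ii) Moving a center to the centroid of its part lowers the cost unless it is already there. If two centers coincide, bisect their combined mass by a line and recenter. This strictly lowers the cost.

(iii) The cells overlap in null sets, so they are determined by any optimal decomposition. Adjacent cells determine $\lambda_j-\lambda_k$, and hence $\lambda$. Uniqueness and compactness give continuity of $\lambda$. If three functions agreed along a line, one would be a strict convex combination of the others, and its cell would be null. Finally, the line $\phi_j=\phi_k$ crosses the interior of $D$, and $\Gamma_{jk}$ is cut from it by $D$ and by half-planes bounded by other lines. So its endpoints vary continuously, or its length tends to zero. □

Let $c(\mathbf v)$ be the tuple of population centroids of a plan. Define

$$
\Delta^c_k=\phi_k-\min_j\phi_j,\qquad H_c(\mathbf v)=\sum_ip_i\Delta^c_{\mathbf v(i)}(x_i)\ge0 .
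$$

Write $0=\Delta_{(1)}\le\Delta_{(2)}\le\Delta_{(3)}$ for the smallest values of $\Delta_k^c$, with $\Delta_{(3)}=\infty$ if $n=2$.

We use two elementary facts to construct plans. For large $L$, a connected open subset of $D$ has one lattice component that contains all lattice points of any given compact subset. Also, since $G_L$ is connected, any $n$ disjoint nonempty connected sets extend to a plan by adding one adjacent node at a time.

**Lemma 2.** *For any discretization of any density, and fixed $a\ge2$, the following hold uniformly in $\mathbf v$ and $c$ as $L\to\infty$:*

$$
\Phi_a(\mathbf v)\ge F_w(c(\mathbf v))+H_{c(\mathbf v)}(\mathbf v)+\tfrac12P(\mathbf v)-o(1), \tag{3}
$$

$$
\Phi_a(\mathbf v)\le F_w(c)+H_c(\mathbf v)+(a+2)P(\mathbf v)+o(1). \tag{4}
$$

*For each $c\in K(w)$, there are plans with $P\to0$, $R\to E(w)$, and $c(\mathbf v)\to c$.*

**Proof.** Let $I_k\le1$ be the moment of inertia of $V_k$ about its centroid. Then $R=\sum_knW_kI_k$, so $|R-\sum_kI_k|\le P$. Moreover,

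$$
\sum_kI_k\le\sum_ip_i\min_k\phi_k(x_i)+H_c(\mathbf v)+\sum_k\lambda_k\big(W_k-\tfrac1n\big),
$$

with equality when $c=c(\mathbf v)$. The first term on the right is $F_w(c)+o(1)$, and the last has absolute value at most $P/2$. This proves (3) and (4). For the last claim, apply the two elementary facts to the interiors of the cells. □

We also perturb densities by displacing people. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(w;\mathbb R^2)$. Let $\mathcal Y$ be the set of maps that are constant on each part of some partition into $n$ sets of mass $1/n$. For $c\in K(w)$, let $y_c$ equal $c_k$ on $D_k$. The set $Y=\{y_c:c\in K(w)\}$ is compact. It lies on a sphere, since $\|y_c\|^2=\|\mathrm{id}\|^2-E(w)$.

A *test field* is a smooth vector field $\xi$ with compact support in the interior of $D$. If its derivative is small, then $\mathrm{id}+\xi$ is a diffeomorphism of $D$. It pushes a regular $w$ forward to a regular density $w_\xi$, and

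$$
E(w_\xi)=\min_{y\in\mathcal Y}\|\mathrm{id}+\xi-y\|^2. \tag{5}
$$

**Lemma 3.** *Let $w$ be regular, let $s\downarrow0$, and let $\xi_s\to\xi$ in a finite-dimensional space of test fields. Then $w_{s\xi_s}\to w$ uniformly, and every limit point of $K(w_{s\xi_s})$ maximizes $\langle\xi,y_c\rangle$ over $c\in K(w)$.*

**Proof.** Uniform convergence follows from the change of variables formula. Suppose that optimal centers converge to $c$. By Lemma 1, $c\in K(w)$, and the corresponding minimizers $y_s$ in (5) converge to $y_c$. For $y\in Y$, optimality gives

$$
2s\langle\xi_s,y_s-y\rangle\ge\|\mathrm{id}-y_s\|^2-\|\mathrm{id}-y\|^2\ge0 .
$$

Divide by $s$ and pass to the limit. □

### A.2 Counting Nearly Optimal Plans

#### A.2.1 Tiles

A plan contains no $2\times2$ checkerboard of two labels. Indeed, a path joining one diagonal pair, closed up by that diagonal, would separate the other pair.

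Let $\mathcal A_N$ be the set of red-blue colorings of an $N\times N$ box with no checkerboard, in which every monochromatic component meets the outer ring. Let $\mathcal T_M$ be the set of colorings of an $M\times M$ box in which every red node has a red path to the top row and every blue node has a blue path to the bottom row. We call these *tiles*. Adding a red row above and a blue row below shows that $\mathcal T_M\subset\mathcal A_M$.

For $h\ge0$, define

$$
g_N(h)=N^{-2}\log\sum_{\mathcal A_N}\exp(-h\cdot\#\text{red}),
$$

and define $\tilde g_M$ in the same way from $\mathcal T_M$. Both lie between $0$ and $\exp(-h)$. By symmetry, both are unchanged if we count blue nodes instead.

**Lemma 4.** *The functions $g_N$ converge pointwise to a function $g$. So do the $\tilde g_M$, along $M=N+2\lceil\log_24N\rceil$. The constant $\kappa=2\int_0^\infty g$ is positive and finite.*

**Proof.** A member of $\mathcal A_{N'}$ restricts to a member of $\mathcal A_N$ on each sub-box. Hence $\limsup_{N'}g_{N'}\le g_N$ for every $N$, and the limit exists. Color successive rows red, arbitrarily, blue, arbitrarily, and so on. This gives $g(h)\ge\frac12\log2-h$, so $\kappa>0$.

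It remains to turn members of $\mathcal A_N$ into tiles. Suppose that the outer ring has $k\ge4$ maximal monochromatic runs. As there is no checkerboard, the color changes on the ring are paired by $k/2$ disjoint interface curves. The nodes along either side of a curve are connected. The curves cut the box into $k/2+1$ regions, and the runs bordering one region belong to one component. So there are at most $k/2+1$ components.

Reserve one run from each component. At least $(k/2-1)/2$ of the unreserved runs share a color, say blue. Add a new outer ring in which each node copies the nearest old node, except that copies of the unreserved blue runs are red. Every component still meets the outer ring. No checkerboard appears, since red nodes have red copies and the three copies of a corner agree. The new ring has at most $k/2+1$ runs, so $k-2$ has at least halved.

Repeat this for $\lceil\log_24N\rceil$ rounds, simply copying once $k\le2$. The final ring has at most two runs, so each color is connected. If both colors occur, some side contains a red node while the opposite side contains a blue one, since otherwise the ring would be monochromatic. A rotation now gives a tile.

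This map is at most four-to-one and adds $M^2-N^2=o(N^2)$ nodes. Thus $\liminf\tilde g_M\ge g$, while $\tilde g_M\le g_M$. □

#### A.2.2 The Growth Rate

**Lemma 5.** *Let $w$ be regular, $p_i\propto w(x_i)$, and $a\ge2$. Let $U\subset D^n$ be open, with $K_0=K(w)\cap U=K(w)\cap\overline U$ nonempty, and put $J_0=\max_{K_0}J$. Let $Z_L(U,a,t)$ count the plans with $c(\mathbf v)\in U$ and $\Phi_a(\mathbf v)\le E(w)+t$. Then the upper and lower limits of $L^{-2}\log Z_L(U,a,t)$ as $L\to\infty$ are both*

$$
(2+o(1))\sqrt{\kappa J_0t}\qquad\text{as }t\downarrow0 .
$$

**Proof of the upper bound.** By (3), a counted plan has $c(\mathbf v)$ in the set $U_t=\{c\in\overline U:F_w(c)\le E(w)+2t\}$, which shrinks to $K_0$. It also has $P<1/2$, so no district fits inside a box of bounded size. By (3) and continuity of $\Delta^c$, it satisfies $H_c\le t+t^2$ for some $c$ in a finite subset of $U_t$ that does not depend on $L$.

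For each such $c$ and any $\beta>0$, bound the indicator of this inequality by $\exp(\beta L^2(t+t^2-H_c))$. Cover all but $o(L^2)$ nodes by disjoint $N\times N$ boxes, and sum over the labelings of each box separately. A restriction that uses only the two locally cheapest labels belongs to $\mathcal A_N$. Every other restriction has weight at most $\exp(-\beta w\Delta_{(3)}+o(1))$. The upper limit is therefore at most the supremum over $c\in U_t$ of

$$
\beta(t+t^2)+\int_Dg_N(\beta w\Delta_{(2)})\,dx+n^{N^2}\int_D\exp(-\beta w\Delta_{(3)})\,dx. \tag{6}
$$

Let $\beta\to\infty$ and $c\to c^*\in K_0$. By Lemma 1(iii), the set $\{\Delta_{(3)}\le s\}$ has area $O(s^2)$, so the last integral is $O(\beta^{-2})$.

For the first integral, consider the region where $j$ and $k$ are the cheapest labels. Use as coordinates the arc length $s$ along the line $\phi_j=\phi_k$, and $u=\beta(\phi_j-\phi_k)$. The area element is $ds\,du/(2\beta|c_j-c_k|)$. Dominated convergence gives

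$$
\beta\int_Dg_N(\beta w\Delta_{(2)})\,dx\to2J(c^*,w)\int_0^\infty g_N .
$$

Take $\beta=\sqrt{\kappa J_0/t}$ in (6). Let $t\downarrow0$, and then $N\to\infty$.

**Proof of the lower bound.** Choose $c\in K_0$ with $J(c,w)=J_0$. In the relative interior of each $\Gamma_{jk}$ of positive length, choose two disjoint closed segments, a *main* one and a *spare* one. The contribution $J'$ of the main segments to (1) can be made arbitrarily close to $J_0$.

Suppose that $\Gamma_{jk}$ is not horizontal, and otherwise exchange the axes. Call the district on its left red and the other blue. Fix $u_0>0$ and widen each segment horizontally to a parallelogram, or *zone*, on which $|\phi_j-\phi_k|\le u_0/\beta$. For large $\beta$, the zones are disjoint and lie within their two cells. Each cell interior remains connected when they are removed.

In a main zone, color every $(M+1)$-st lattice row alternately red and blue. Between consecutive such rows, place a maximal run of tiles, reflected when the blue row is on top. Nodes to the left of the run are red, and nodes to its right are blue. Leftover rows at the ends of the zone follow the cells. In a spare zone, shift the dividing line to $\phi_j-\phi_k=\tau_{jk}/\beta$, with $\tau_{jk}$ chosen below.

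Every red node of a zone has a red path to its left side, and every blue node has a blue path to its right side. From there, horizontal paths lead into the bulk of the appropriate cell. Each choice of tiles therefore extends to a plan that agrees with the cells at all but $o(L^2)$ nodes outside the zones.

Choose the tiles independently. At location $x$, give weight $\exp(-h)$ to each node of the more expensive color, where $h=\beta w(x)|\phi_j(x)-\phi_k(x)|$. The mean fraction of such nodes is $-\tilde g_M'(h)$, and the entropy per node is $\tilde g_M(h)-h\tilde g_M'(h)$.

As $L\to\infty$, let $S$ be the limit of the total entropy divided by $L^2$, and let $\bar H$ be the limit of the mean contribution of the main zones to $H_c$. By the law of large numbers, there are at least $\exp(L^2(S-o(1)))$ choices of tiles for which $H_c$ and all district populations are within $o(1)$ of their means.

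Let $d\nu=ds/(2|c_j-c_k|w)$ on the main segments. The coordinates used above show that, as $\beta\to\infty$,

$$
\beta S\to\frac{2M}{M+1}\int\!\!\int_0^{u_0w}(\tilde g_M-h\tilde g_M')\,dh\,d\nu,
$$

$$
\beta^2\bar H\to\frac2{M+1}\int\!\!\int_0^{u_0w}h\big(\tfrac12-M\tilde g_M'\big)\,dh\,d\nu .
$$

Integrate by parts. Let $M\to\infty$ as in Lemma 4, and then let $u_0\to\infty$. The two limits tend to $2\kappa J'$ and $\kappa J'$.

It remains to balance the populations. For fixed $M$ and $u_0$, the mean fraction of displaced nodes is the same function of $h$ on both sides of an edge. The net population carried across it by the main zone is therefore $o(1/\beta)$. Choose $\tau_{jk}=o(1)$ so that the spare zone carries exactly this amount back. This adds $o(\beta^{-2})$ to $H_c$ and makes $P\to0$ as $L\to\infty$.

Finally, fix $\theta>0$, and choose the segments, $u_0$, and $M$ accurately enough in terms of $\theta$. Put $\beta=(1+\theta)\sqrt{\kappa J_0/t}$. For small $t$ and large $L$, (4) shows that our plans have $\Phi_a\le E(w)+t$, and their centroids lie in $U$. Also, $S\ge(2-O(\theta))\sqrt{\kappa J_0t}$. Let $\theta\downarrow0$. □

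### A.3 Proof of Proposition 1

The set of densities in the proposition is open by Lemma 1(i). To approach $w$ from within it, apply Lemma 3 to a test field close in $L^2(w)$ to $y_c$, for some $c\in K_A$. We must prove hardness.

Let $U_A$ and $U_B$ be the open $r$-neighborhoods of $K_A$ and $K_B$, with disjoint closures. Unprimed quantities refer to $p_i\propto w(x_i)$, primed ones refer to the given discretization of $w'$, and $E=E(w)$. Put

$$
Z_A(t)=Z_L(U_A,2,t),\qquad Z_B(t)=Z_L(U_B,1/\varepsilon,t).
$$

Choose $\rho>1$ with $\rho^2\max_{K_A}J<\max_{K_B}J$. By Lemma 5, there is a $t_2\in(0,1/4)$ such that

$$
\limsup_LL^{-2}\log Z_A(t)<\liminf_LL^{-2}\log Z_B(t/\rho^2)\qquad(0<t\le t_2). \tag{7}
$$

For $t_1<t_2$, chosen in Step 1, define

$$
\mathcal W=\{c(\mathbf v)\in U_A,\ \Phi_2\le E+t_2\},\qquad
\mathcal C=\{c(\mathbf v)\in U_A,\ \Phi_2\le E+t_1\},\qquad
\mathcal S=\mathcal W\setminus\mathcal C .
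$$

**Step 1 (A cluster update rarely jumps over $\mathcal S$).** For $c\in K_A$, let $\sigma_c$ label each node by a cell that contains it. Relabeling $dL^2$ nodes changes its score and centroids by $O(d)$. Hence there is a $d>0$ such that every plan outside $\mathcal W$ differs from every $\sigma_c$ at $dL^2$ nodes or more.

Conversely, if $t_1$ is small, every plan in $\mathcal C$ differs at fewer than $\varepsilon^4dL^2/24$ nodes from some $\sigma_c$, with $c$ in a fixed finite subset of $K_A$. Indeed, by (3) and continuity, a small $t_1$ and a fine net make $H_c$ as small as we wish. For any fixed $s>0$, the number of differing nodes is $O(s+H_c/s)L^2$, because $\{\Delta_{(2)}\le s\}$ has area $O(s)$. Fix such a $t_1$, also small enough that $F_w(c)\le E+2t_1$ implies $c\in U_A\cup U_B$.

Take $\mathbf v\notin\mathcal W$ and one $c$ from the net. Call a node *wrong* if its label differs from $\sigma_c$. Apart from $O(L)$ nodes along cell boundaries and at most $n$ singleton districts, every wrong node $i$ has a wrong neighbor $i'$ in its own district. At least $dL^2/3$ such nodes $i$ lie in one parity class of the lattice.

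These nodes share no edges. They are therefore isolated by the turned-on edges independently, each with probability at least $\varepsilon^4$. By the Chernoff bound, at least $\varepsilon^4dL^2/6$ of them are isolated, except with probability $\exp(-\varepsilon^4dL^2/24)$.

If $i$ is isolated, then $i$ and $i'$ lie in distinct adjacent components, so one of them keeps its label. Each node belongs to at most four of these pairs. Thus at least $\varepsilon^4dL^2/24$ nodes remain wrong. A union bound over the net gives a $b_1>0$ such that every cluster update satisfies

$$
\Pr(\mathbf v\to\mathcal C)\le\exp(-b_1m)\qquad(\mathbf v\notin\mathcal W). \tag{8}
$$

**Step 2 ($\mathcal S$ is negligible at every level).** Let $\gamma=t_1(1-1/\rho)/4$. We have $|\Phi_a-\Phi_a'|\le n(1+a)\sum_i|p_i-p_i'|$. So we may choose $\gamma_0$ such that $|E(w')-E|\le\gamma$ and, for large $L$, $|\Phi_a-\Phi_a'|\le\gamma$ for all $a\in[2,1/\varepsilon]$.

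Apply (7) at the finitely many points $t_2\rho^{-j}\ge t_1$, and use monotonicity. This gives a $b_2>0$ with

$$
Z_A(t)\le\exp(-b_2m)Z_B(t/\rho)\le\exp(-b_2m)Z_B(t-2\gamma)\qquad(t_1\le t\le t_2).
$$

Suppose that some plan in $\mathcal S$ has $\Phi_a'\le z$. Then $t=\min(t_2,z-E+\gamma)$ lies in $[t_1,t_2]$, and at most $Z_A(t)$ plans in $\mathcal S$ have $\Phi_a'\le z$. The plans counted by $Z_B(t-2\gamma)$ lie outside $\mathcal C$ and also have $\Phi_a'\le z$. Hence, for every $z$,

$$
\#\{\mathbf v\in\mathcal S:\Phi_a'\le z\}\le\exp(-b_2m)\,\#\{\mathbf v\notin\mathcal C:\Phi_a'\le z\}.
$$

On the finite set of scores, $f_\ell$ is a nonnegative combination of the indicators $1\{\cdot\le z\}$. Therefore

$$
\pi_\ell(\mathcal S)\le\exp(-b_2m)\,\pi_\ell(\mathcal C^c)\qquad\text{for every level }\ell. \tag{9}
$$

Since $|\mathcal C|\le Z_A(t_2)$, the uniform probability of $\mathcal C$ is also at most $\exp(-b_2m)$.

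**Step 3 (The target lies in $\mathcal C$).** Choose $\eta\in(0,t_1/2)$ so that $F_{w'}(c)\le E(w')+2\eta$ forces $c$ to be within $r/2$ of $K_A$. Suppose that $\Phi_2'(\mathbf v)\le E(w')+\eta$. By (3), $c'(\mathbf v)$ is within $r/2$ of $K_A$, and $P'(\mathbf v)<1/2$. The latter gives $|c(\mathbf v)-c'(\mathbf v)|<r/2$ if $\gamma_0$ is small. Also, $\Phi_2(\mathbf v)\le E+\eta+2\gamma\le E+t_1$. Thus $\mathbf v\in\mathcal C$.

Lemma 2 supplies plans with $P'\to0$ and $R'\to E(w')$. It follows that $\mathcal C$ contains all $\eta/4$-admissible plans. It also follows that the Gibbs probability of $\mathcal C^c$ is at most $n^m\exp(-\beta\eta/2)$. This proves part 1 of Definition 2, with $\beta_*=2(1+\log n)/\eta$.

**Step 4 (The tempering chain).** Fix $0<b<\min(b_1,b_2)$. By (8) and (9), for large $L$, the stationary flow from $\mathcal C^c$ into $\mathcal C$ under a cluster update at level $\ell$ is at most $\exp(-bm)\pi_\ell(\mathcal C^c)$. The same holds for an independent uniform draw.

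Let $O$ be the event that no plan held by the scheme lies in $\mathcal C$. For both the mixture law and the product law, an update has stationary flow at most $\exp(-bm)\Pi(O)$ out of $O$. Temperature moves have none.

The initial law is bounded above by $\Pi/\Pi(O)$, and every move preserves this bound. So each update makes the first exit from $O$ with probability at most $\exp(-bm)$. Summing over the updates proves part 2. □

We record three consequences used in the text. First, the law of the chain killed on leaving $O$ is bounded by $\Pi(\cdot\mid O)$ and has mass at least $1-T\exp(-bm)$. This proves the absence of drift. Second, a hot start is bounded by $\Pi/\omega$ and lies outside $O$ with probability at most $\exp(-bm)$, which gives the hot-start bound.

Third, a plan outside $\mathcal C$ with $\Phi_a'\le E+2\gamma$ has centroids in $U_B$, by (3) and the choice of $t_1$. Lemma 2 supplies such a plan with $\Phi_a'\le E+\gamma+o(1)$. When $\beta/m$ is large, the Gibbs law conditioned on $\mathcal C^c$ therefore has centroids in $U_B$, except with exponentially small probability.

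### A.4 Proof of Proposition 2

The set $Y$ may be connected, so we first isolate two of its points. We then separate their values of $J$.

**Step 1 (Isolating two optimal partitions).** If two members of $Y$ differ, each has a boundary segment inside a cell of the other. Otherwise their partitions, and hence their centroids, would coincide.

Fix $y_1\in Y$. We can therefore choose $\zeta\in L^2(w;\mathbb R^2)$, supported on a closed ball in the interior of one cell of $y_1$, with $\int\zeta w=0$ and $\langle\zeta,y\rangle>0$ for some $y\in Y$. By Lemma 1(iii), $\langle\zeta,\cdot\rangle$ vanishes on a neighborhood of $y_1$ in $Y$.

Since $Y$ lies on a sphere, $\langle y_1,y_1-y\rangle>0$ for $y\ne y_1$. So the ratio $\langle\zeta,y\rangle/\langle y_1,y_1-y\rangle$ attains a positive maximum $1/u$. Let $Y_1$ be the set of maximizers of $\langle y_1+u\zeta,\cdot\rangle$ on $Y$. It contains $y_1$ as an isolated point, and at least one other point.

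Let $y_2$ be a point of $Y_1\setminus\{y_1\}$ nearest to $y_1$. Every $y\in Y_1\setminus\{y_1,y_2\}$ satisfies $\langle y_1,y\rangle\le\langle y_1,y_2\rangle$ and $\langle y_2,y\rangle<\|y_2\|^2$. Thus $\langle y_1+y_2,\cdot\rangle$ is maximized on $Y_1$ exactly at $y_1$ and $y_2$. Consequently, for $\tau\in[0,1]$, the maximizers of $\langle(1-\tau)y_1+\tau y_2,\cdot\rangle$ on $Y_1$ lie in $\{y_1,y_2\}$.

Let $c^1$ and $c^2$ be the centers of $y_1$ and $y_2$. Let $U_1$ and $U_2$ be any small open neighborhoods of their sets of relabelings, closed under relabeling and with disjoint closures. Say that a family of sets indexed by $\tau\in[0,1]$ *crosses over* if all of them lie in $U_1\cup U_2$, the first lies in $U_1$, and the last lies in $U_2$.

By compactness, for small $s_0>0$, the maximizing centers of the fields

$$
\xi_\tau=y_1+u\zeta+s_0\big((1-\tau)y_1+\tau y_2\big)
$$

cross over. This remains true when $\xi_0$ and $\xi_1$ are replaced by nearby test fields and interpolated linearly. By Lemma 3, the sets $K(w_{s\xi_\tau})$ cross over for all small $s>0$.

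**Step 2 (Making the tie uneven).** Take a smooth function $0\le\chi<1$, as small as desired. Choose it supported inside a cell of $y_1$, and positive somewhere on an interior boundary of $y_2$. Let $J^\chi$ be (1) with $1/w$ replaced by $1/(w\sqrt{1-\chi^2})$.

Scaling $\chi$ leaves $J^\chi(c^1,w)$ fixed and changes $J^\chi(c^2,w)$ strictly. So we may assume that the two values differ. Choose $U_1$ and $U_2$ in Step 1 so small that $J^\chi(\cdot,w)$ maps their closures into disjoint closed intervals.

Place the origin outside $D$, and consider the densities

$$
\hat w_\tau\propto w_{s\xi_\tau}(x)\big(1+\chi(x)\cos(\alpha|x|)\big).
$$

As $\alpha\to\infty$, they converge weakly to $w_{s\xi_\tau}$, uniformly in $\tau$. So the sets $K(\hat w_\tau)$ cross over for large $\alpha$.

The mean of $1/(1+\chi\cos\theta)$ over $\theta$ is $1/\sqrt{1-\chi^2}$, and $|x|$ has at most one critical point on any segment in $D$. The Riemann-Lebesgue lemma and Lemma 1(iii) thus give $J(c,\hat w_\tau)\to J^\chi(c,w_{s\xi_\tau})$, uniformly in $\tau$ and in $c\in\overline U_1\cup\overline U_2$. For small $s$ and large $\alpha$, the values of $J(\cdot,\hat w_\tau)$ on $\overline U_1$ and on $\overline U_2$ therefore lie in disjoint intervals.

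The two sets $\{\tau:K(\hat w_\tau)\cap\overline U_i\ne\emptyset\}$ are closed and nonempty, and they cover $[0,1]$. They have a common point, at which $\hat w_\tau$ has an uneven tie. This density tends uniformly to $w$ as $s$ and $\sup\chi$ tend to zero. □

### A.5 Proof of Proposition 3

#### A.5.1 Any Number of Districts

Write $w=w_0$, and suppose that it has no tie. Take $c\in K(w)$, two cells $D_1$ and $D_2$ that share a segment, and distinct points $z_1,z_2$ on that segment.

For $k=1,2$, let $\nu_k$ be a continuous probability density with compact support in the interior of $D_k$, within distance $t$ of $z_k$. Let $\psi_k$ be a continuous function with the same moments of degree at most two, supported on a fixed closed ball in the interior of $D_k$. Taking $\psi_k$ linear in these moments makes it bounded uniformly in $t$. Put $f=\sum_{k=1}^2(\nu_k-\psi_k)$. Fix $\sigma>0$ so small that, for all $t$, the density $w+\sigma f$ is regular and $\|\sigma f\|_1<\eta$.

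For $\tilde c$ near $c$, the cells of $(\tilde c,w)$ still contain these supports. Adding $uf$ changes neither their masses nor their costs. By duality,

$$
F_{w+uf}(\tilde c)=F_w(\tilde c)\qquad(0\le u\le\sigma) \tag{10}
$$

on an open neighborhood $U$ of the relabelings of $c$.

At $u=\sigma$, exchange $\sigma\nu_1$ and $\sigma\nu_2$ between the two districts. With the centers fixed, the cost changes by $O(\sigma t)$, since $\phi_1=\phi_2$ at $z_1$ and $z_2$. The first centroid moves by $n\sigma(z_2-z_1+O(t))$, so recentering saves at least $n\sigma^2|z_2-z_1+O(t)|^2$. For small $t$, this gives $E(w+\sigma f)<E(w)$.

Let $u^*<\sigma$ be the largest $u\in[0,\sigma]$ with $E(w+uf)=E(w)$. For $u>u^*$, all minimizers lie outside $U$, by (10). By upper semicontinuity, $K(w+u^*f)$ contains a point outside $U$. It also contains $c$, so there is a tie. □

#### A.5.2 Many Districts

We displace people so as to make the optimal cost as large as possible. If the resulting optimum were unique, the cost would have risen by order $1/n$. Averaging over shifted partitions shows that it cannot rise that much.

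Replace $w_0$ by a regular $w$, within $\eta/2$ in the supremum norm, that is constant on an open disc in $D$. Fix a closed square $Q$ in this disc. Constants below do not depend on $n$.

**Step 1 (The scale of the cost).** A density bounded below by a positive constant has $E\le C/n$, where $C$ depends only on $D$ and that bound. To see this, map the unit square onto $D$ by a bi-Lipschitz map. Parametrize the square by Hilbert's curve, which preserves measure and is $\frac12$-Hölder. Cut $[0,1]$ into $n$ intervals of equal population. Each has length $O(1/n)$, so its image has diameter $O(n^{-1/2})$.

**Step 2 (The displacements).** Divide $Q$ into $\lceil\sqrt n/\sigma\rceil^2$ squares of side $s$ with centers $z_j$. The constant $\sigma\le1$ is chosen in Step 4. Fix a nonzero smooth field $\zeta(x)=\chi(|x|)x$, with $\chi\ge0$, supported in $\{|x|<1/2\}$. Put

$$
\zeta_j(x)=s\,\zeta\big((x-z_j)/s\big),\qquad X=\Big\{\sum_jt_j\zeta_j:\ 0\le t_j\le\theta\Big\}.
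$$

Choose $\theta>0$, independently of $s$, so that every $w_\xi$ with $\xi\in X$ is regular, is at least $\frac12\min w$, and is within $\eta/2$ of $w$. The map $\mathrm{id}+\xi$ sends each small square onto itself. By (5),

$$
\Lambda(\xi):=E(w_\xi)-\|\xi\|^2=\min_{y\in\mathcal Y}\big\{\|\mathrm{id}-y\|^2+2\langle\xi,\mathrm{id}-y\rangle\big\}. \tag{11}
$$

**Step 3 (An upper bound on $\Lambda$).** For small $z\in\mathbb R^2$, there is an area-preserving diffeomorphism $\Psi_z$ that translates a fixed neighborhood of $Q$ by $z$, is the identity outside the disc, and has derivative $I+O(|z|)$. One may take the time-one flow whose stream function is a linear function times a cutoff. This map preserves $w$.

Take $y_0\in Y$, and put $y_z=\Psi_z\circ y_0\circ\Psi_z^{-1}\in\mathcal Y$ and $r_z=\mathrm{id}-y_z$. Then $r_z(\Psi_zx)=r_0(x)+O(|z|\,|r_0(x)|)$. Both $\|r_0\|$ and $\|\xi\|$ are $O(n^{-1/2})$. Substituting $y_z$ into (11) gives

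$$
\Lambda(\xi)\le E(w)+2\langle\xi(\cdot+z),r_0\rangle+O(|z|/n).
$$

Average $z$ over the square of side $n^{-1/4}$ centered at the origin. Each $\zeta_j$ has integral zero, so only the small squares cut by the boundary of the averaging window contribute. The average of $\xi(x+z)$ is therefore $O(s^2n^{1/4})=O(n^{-3/4})$, uniformly in $x$. Hence

$$
\max_X\Lambda\le E(w)+O(n^{-5/4}). \tag{12}
$$

**Step 4 (Uniqueness contradicts the upper bound).** Let $\xi^*$ maximize $\Lambda$ on $X$, and suppose that $w_{\xi^*}$ has no tie. Then (11) has a unique minimizer $y^*$ at $\xi^*$.

For $\xi\in X$ and $t\in(0,1]$, let $y_t$ minimize (11) at $\xi_t=\xi^*+t(\xi-\xi^*)$. Then

$$
\Lambda(\xi^*)\le\Lambda(\xi_t)-2t\langle\xi-\xi^*,\mathrm{id}-y_t\rangle ,
$$

so the inner product is nonpositive. By uniqueness and Lemma 1, $y_t\to y^*$ as $t\downarrow0$. Consequently,

$$
\Lambda(\xi^*)\ge E(w)+2\langle\xi,\mathrm{id}-y^*\rangle\qquad\text{for every }\xi\in X. \tag{13}
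$$

We claim that $y^*$ is constant on at least half of the small squares. The optimal cells of $w_{\xi^*}$ are convex, and their areas are at least a constant times $1/n$. Let $d_k$ be their diameters.

Project the uniform law on a convex cell onto the direction of a diameter. The result has a concave density on an interval of length $d_k$, bounded by $2/d_k$. Its variance is therefore at least $d_k^2/48$. Step 1 now gives $\sum_kd_k^2=O(1)$, and hence $\sum_kd_k=O(\sqrt n)$.

The cell boundaries thus meet $O(\sqrt n/s+n)=O(n/\sigma)$ small squares, with constants independent of $\sigma$. There are at least $n/\sigma^2$ small squares. A sufficiently small fixed $\sigma$ proves the claim.

On a square where $y^*$ is constant, $\langle\zeta_j,\mathrm{id}-y^*\rangle=w(z_j)s^4\int\chi(|x|)|x|^2dx$. In (13), take $t_j=\theta$ on these squares and $t_j=0$ elsewhere. We obtain $\Lambda(\xi^*)\ge E(w)+C'/n$ for a constant $C'>0$. For large $n$, this contradicts (12). Therefore $w_{\xi^*}$ has a tie. □
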